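# Quadratic Communication Is Necessary for Stable Model-Parallel Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel deflation computes $K$ principal components on $K$ workers and delivers $K(K-1)/2$ vectors per round. We determine how far this cost can be reduced by protocols that operate on whole vectors, measure inner products to logarithmic precision, and tolerate inverse-polynomial errors in matrix-vector products. If each worker stores $s$ vectors, the relative eigengap is $\gamma$, and the dimension $d$ is polynomially large, then the optimal number of messages plus products is

$$\Theta\left(\frac{K^2\log d}{s\sqrt\gamma}\right).$$

This exceeds the known matrix-vector lower bound by a factor of $K/s$. In particular, workers with $O(1)$ vectors of memory that converge at the optimal rate must exchange $\Omega(K^2)$ vectors per step on average, under any network and schedule. The proof shows that the cost of orthogonalization must be paid even by algorithms that never orthogonalize.

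## 1 Introduction

Model-parallel algorithms for Principal Component Analysis (PCA) give each component to a different worker. EigenGame [2] introduced this design. Liao, Su and Kyrillidis [1] proposed parallel deflation and proved its convergence under simultaneous updates. In both algorithms, each worker repeatedly receives the vectors of all its predecessors, so a round costs $K(K-1)/2$ messages.

There are several reasons to hope for a smaller cost:

- **Sparser networks.** A worker could listen to a few peers, or receive sums of vectors formed along the way.
- **Local steps.** As suggested in [1], a worker could multiply many times between exchanges.
- **Short recurrences.** In exact arithmetic, the Lanczos method maintains orthogonality with two inner products per step.

We show that none of these ideas helps, in the worst case, without more memory or many more products.

**Our approach and contributions.** We treat an eigensolver as a controller of an unstable linear system. Errors along large eigenvectors grow while the solver resolves a small gap further down the spectrum, and they can be cancelled only after they have been measured.

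- We lower bound the number of bits that a stable eigensolver must measure (Theorem 2). The solver may be randomized and adaptive, and may know the whole spectrum.
- We deduce a trade-off between memory and communication (Corollary 1). A blocked momentum iteration attains it up to a constant (Theorem 1).
- We show that every stable short recurrence needs $\Omega(K^2/\sqrt\gamma)$ products, whereas $\tilde O(K/\sqrt\gamma)$ suffice in exact arithmetic (Remark 1).

### 1.1 Related Works

**Matrix-vector lower bounds.** Simchowitz, El Alaoui and Recht [3] proved that top-$K$ PCA needs $\Omega(K\log d/\sqrt\gamma)$ products in high dimension. Recent work treats linear systems and low-rank approximation [4, 5]. These bounds apply to unrestricted algorithms, but they charge nothing for inner products or messages.

**Inexact Krylov methods.** The regrowth of converged eigenvectors is the classical reason for reorthogonalization [6]. Greenbaum [7] showed that rounding makes Lanczos behave as if each eigenvalue were a small interval. Closest to our work, Musco, Musco and Sidford [8] lower bounded the degree of a polynomial that approximates $1/x$ on such intervals. They point out that this does not give a lower bound for adaptive methods. Our Lemma 1 is an analogue of Greenbaum's principle for all vector protocols, and it quantifies the benefit of adaptivity. Its counting step follows the idea of the data-rate theorem in control [9].

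**Communication lower bounds.** Data-parallel lower bounds [10] rely on no worker seeing the whole matrix. Bounds in the tradition of Hong and Kung [11], including those for all-pairs interactions [12] and Jacobi sweeps [13], start from a prescribed set of operations. Our main task is to prove that quadratically many operations are needed at all.

**Model-parallel approaches.** The works [1, 2, 14] prove convergence of particular algorithms. We know of no earlier lower bound that explains their quadratic communication.

## 2 Problem statement and background

Let $\boldsymbol\Sigma\succeq0$ be a $d\times d$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $\mathbf u_i^\star$. We scale it so that

$$\lambda_1\le\kappa,\qquad \lambda_K\ge1+\gamma,\qquad\lambda_{K+1}\le1.\tag{1}$$

With $\mathbf U^\star=[\mathbf u_1^\star,\dots,\mathbf u_K^\star]$, the error of an output $\mathbf V\in\mathbb R^{d\times K}$ is

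$$\mathcal E(\mathbf V)=K^{-1/2}\min_{\mathbf O\text{ orthogonal}}\|\mathbf V-\mathbf U^\star\mathbf O\|_F.$$

The metric of [1] restricts $\mathbf O$ to sign changes, so our lower bounds apply to it too. Logarithms are natural, and $\sigma_j(\cdot)$ is the $j$th largest singular value.

**Vector protocols.** We first describe the computation without reference to workers.

**Definition 1 (Vector protocol).** A vector protocol has four operations:

1. *Draw* a vector from $\mathcal N(0,\mathbf I_d)$.
2. *Multiply* an available vector $\mathbf x$ with $\|\mathbf x\|_2\le1$, obtaining $\boldsymbol\Sigma\mathbf x+\mathbf e$ for some $\|\mathbf e\|_2\le\delta$.
3. *Combine* available vectors linearly and exactly, with real coefficients.
4. *Measure* one bit, which may be any function of the vectors created so far.

All choices are functions of $\boldsymbol\Sigma$, the measured bits, and independent coin flips. The output consists of $K$ available vectors. Every run uses at most $N$ draws and products in total, and at most $B$ bits. The protocol *succeeds* if, under every possibly randomized rule for choosing the errors, with probability at least $1/2$ all its products are legal and $\mathcal E(\mathbf V)\le1/4$.

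This is the error model of the noisy power method [15]. Tolerating $\delta=d^{-C}$, for an arbitrarily large constant $C$, is a mild stability requirement.

**Workers and messages.** We now distribute the vectors.

**Definition 2 (Memory $s$).** Each worker holds at most $s$ vectors and operates only on those. A *message* copies one vector to one other worker, and every run uses at most $M$ messages. Measurements are inner products of vectors at one worker, rounded to $b$ bits and announced to everyone for free. A worker may take $s$ of them for each vector that it draws, multiplies or receives.

The allowance covers the inner products of each new vector with everything in memory. It gives

$$B\le sb\,(M+N).\tag{2}$$

As in the communication analysis of [1], a broadcast is charged once per recipient. With rounded inner products, parallel deflation with power iteration or Hebb's rule has this form, and so does EigenGame. With one local step per round, $s=O(1)$ suffices, because incoming vectors can be processed one at a time. With more local steps, $s=O(K)$ suffices.

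## 3 The Blocked Momentum Algorithm

**Algorithm overview.** The upper bound combines known ingredients: momentum power iteration [16], its tolerance to noise [15, 17], and blocking [11, 12]. Let

$$\mathbf A=\begin{bmatrix}2\boldsymbol\Sigma/(1+\gamma/2)&-\mathbf I\\ \mathbf I&\mathbf 0\end{bmatrix}.$$

The routine $\texttt{Orth}(\mathbf Y)$ measures $\mathbf Y^\top\mathbf Y$, computes a Cholesky factorization $\mathbf R^\top\mathbf R$ of the rounded matrix, and returns $\mathbf Y\mathbf R^{-1}$.

> **Algorithm 1: Blocked Momentum**
> 1. Draw a Gaussian $\boldsymbol\Omega\in\mathbb R^{d\times K}$ and set $\mathbf Z_0=\frac12\texttt{Orth}([\boldsymbol\Omega;\mathbf 0])$.
> 2. For $\ell=1,\dots,L$, set $\mathbf Z_\ell=\frac12\texttt{Orth}(\mathbf A\mathbf Z_{\ell-1})$, using $K$ inexact products.
> 3. Return $\texttt{Orth}$ of the upper half of $\mathbf Z_L$.

**Communication analysis.** Each column consists of two vectors in $\mathbb R^d$. Split the $K$ columns and workers into groups of size $g=\lfloor s/6\rfloor$, the last possibly smaller. One leader in each group stores its columns. Distributing the products and collecting the results costs at most $2K$ messages.

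For $\texttt{Orth}$, every column is sent to all later leaders twice: once to measure $\mathbf Y^\top\mathbf Y$, and once to accumulate $\mathbf Y\mathbf R^{-1}$. This costs at most $4K\lceil K/g\rceil$ messages. A leader holds at most $4g+2\le s$ vectors. It takes at most $g$ inner products per vector from another group, and at most $4g$ per draw or product in its own group. Hence Definition 2 is respected.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Assume (1), let $\gamma,\varepsilon\in(0,1/4]$ and $6\le s\le K$, and put $p=d\kappa/(\gamma\varepsilon)$. If $\delta\le p^{-C}$ and $b\ge C\log p$, then with probability at least $0.9$, Algorithm 1 attains $\mathcal E(\mathbf V)\le\varepsilon$ in $L=O(\log p/\sqrt\gamma)$ rounds. Each round uses one product per worker and $O(K^2/s)$ messages.*

The proof is in Appendix A.

## 4 Lower Bound for All Vector Protocols

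**The hard spectrum.** Let $K\ge8$ be a multiple of $4$, let $k=K/2$, and let $0<\gamma\le1/64$. Take an integer $n\ge K^3/\gamma$, a dimension $d\ge5n^5$, and $\Lambda\in[3,n]$. The spectrum has three parts:

- a *head* with power-law decay, $\lambda_j=\Lambda(k/j)^2$ for $1\le j\le k$;
- a *cluster* $\lambda_{k+1},\dots,\lambda_K$, placed anywhere in $[1+\gamma,1+2\gamma]$;
- a *bulk* in $[0,1]$ that contains each number $\mu_j=\cos^2\frac{\pi j}{8n}$, $0\le j\le4n$, at least $n^4$ times.

**Theorem 2.** *Let $0<\delta\le1$ and $\beta=\log(1+2\sqrt d\,\lambda_1/\delta)$. Every vector protocol that succeeds on a matrix with this spectrum satisfies*

$$3B+5\beta N+K^2\log n\ \ge\ \chi\,\frac{K^2\log\Lambda}{192\sqrt\gamma}\tag{3}$$

*with $\chi=1$. If the cluster eigenvalues coincide, then (3) holds with $\chi=\frac14\log n$.*

Thus, up to logarithms, a protocol must either measure $K^2/\sqrt\gamma$ bits or perform that many products. The theorem places no restriction on memory. Combining it with (2) gives the trade-off.

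**Corollary 1.** *Fix a sufficiently large constant $C_1$, and set $\delta=d^{-C_1}$ and $b=\lceil C_1\log d\rceil$. Let $K\ge8$ be a multiple of $4$, $\gamma\le384^{-2}$, $6\le s\le K$ and $d\ge5\lceil K^3/\gamma\rceil^5$. Among protocols with memory $s$ that succeed on all matrices satisfying (1) with $\kappa=d$, the least value of $M+N$ is*

$$\Theta\left(\frac{K^2\log d}{s\sqrt\gamma}\right).$$

*The bound $M+N=\Omega(K^2/(s\sqrt\gamma))$ holds even if $\lambda_1,\dots,\lambda_{K+1}$ are separated by at least $\gamma/K$.*

*Proof.* Theorem 1 with $\varepsilon=1/4$ gives the upper bound. For the lower bounds, take $\Lambda=n=\lfloor(d/5)^{1/5}\rfloor$. Then $\lambda_1\le d$, and $\beta$, $b$ and $\log n$ are all $\Theta(\log d)$. The term $K^2\log n$ is at most half of the right side of (3). By (2), $s(M+N)=\Omega(\chi K^2/\sqrt\gamma)$. Use a coinciding cluster for the first claim and an equally spaced cluster for the second. ∎

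In words, suppose that each of $K$ workers uses the optimal $O(\log d/\sqrt\gamma)$ products, and that $s\le cK$ for a small enough constant $c$. Then messages dominate $M+N$, and the protocol sends $\Omega(K^2/s)$ vectors for every $K$ products. For $s=O(1)$, this is the per-round cost of parallel deflation.

**Remark 1 (Short recurrences).** A method with $O(1)$ inner products per product has $B=O(Nb)$. In the setting of Corollary 1, it needs $\Omega(K^2/\sqrt\gamma)$ products on the separated spectrum, even with unlimited memory. In exact arithmetic, a single-vector Krylov space of dimension $\tilde O(K/\sqrt\gamma)$ suffices [18].

**Remark 2 (Conditioning).** The head need not be far from the cluster. With $\Lambda=3$ we have $\lambda_1\le K^2$. For $\gamma\le(384\log n)^{-2}$, inequality (3) then loses only one logarithmic factor.

**Remark 3 (Role of the assumptions).** With exact products and exact scalars, Algorithm 1 could orthogonalize once at the end, using $O(K^2)$ messages in total. An algorithm that redistributes coordinate slices can orthogonalize with $O(Kd+K^3)$ transmitted numbers [19]. So the communication bound needs both finite precision and whole-vector operations. Also, because the bound concerns $M+N$, it does not constrain the messages of a protocol that spends this entire budget on products.

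**Sketch of Proof.** Once the measured bits are fixed, the output is a linear function of the draws and errors, described by a matrix polynomial $\mathbf P(z)$. Since the protocol keeps its vectors bounded, the log-volume expansion of $\mathbf P$, summed over small discs around all eigenvalues, is $O(B+N+K)$.

From $\mathbf P$ we form a determinant $f$ of degree at most $N$ that is close to $1$ on the bulk. A correct output forces $K/4$ zeros of $f$ in the cluster, so $\log|f|$ reaches $\Omega(K)$ within distance $O(\gamma)$ of the bulk. Unless $N$ is large, this growth continues to order $K\log\Lambda/\sqrt\gamma$ at an average head eigenvalue. Summing over the $K/2$ head eigenvalues gives (3). The full proof is in Appendix B.

## 5 Conclusion

For stable whole-vector protocols with constant memory per worker, the quadratic communication of parallel deflation cannot be avoided at the optimal convergence rate. Storing $s$ vectors saves exactly a factor of order $s$. We have not optimized the constants or the required dimension. It remains open whether the trade-off holds when inner products are exact real numbers and only the matrix-vector products are perturbed.

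## A Missing Proof from Section 3

*Proof of Theorem 1.* All exponents written $O(1)$ are independent of $C$.

**Conditioning.** With probability at least $0.9$, standard Gaussian estimates give $\|\boldsymbol\Omega\|_2\le p^{O(1)}$ and $\sigma_K(\mathbf U^{\star\top}\boldsymbol\Omega)\ge p^{-O(1)}$. Assume this event.

The matrix $\mathbf Q=\texttt{Orth}(\mathbf Y)$ satisfies

$$\mathbf Q^\top\mathbf Q-\mathbf I=\mathbf R^{-\top}(\mathbf Y^\top\mathbf Y-\mathbf R^\top\mathbf R)\mathbf R^{-1}.$$

So if the singular values of $\mathbf Y$ lie in $[p^{-O(1)},p^{O(1)}]$ and $C$ is large, those of $\mathbf Q$ are within $\varepsilon/2$ of $1$.

In the eigenbasis of $\boldsymbol\Sigma$, the matrix $\mathbf A$ splits into blocks $\left[\begin{smallmatrix}2\alpha_i&-1\\1&0\end{smallmatrix}\right]$ with $\alpha_i=\lambda_i/(1+\gamma/2)$. They have determinant $1$ and norm at most $3\kappa$. The error in computing $\mathbf A\mathbf Z_\ell$ has norm at most $2\sqrt K\delta$. By induction, every $\mathbf Z_\ell$ has singular values in $[1/4,1]$. In particular, all products are legal.

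**Contraction.** Block $i$ has eigenvalues $\nu_i^\pm=\alpha_i\pm\sqrt{\alpha_i^2-1}$ and eigenvectors $(\nu_i^\pm,1)$. We have $\alpha_i\ge1+\gamma/3$ for $i\le K$, and $0\le\alpha_i\le1-\gamma/3$ otherwise. Hence

$$\mathbf A=\mathbf S\,\mathrm{diag}(\mathbf D_1,\mathbf D_2)\,\mathbf S^{-1},\qquad\|\mathbf S\|_2,\|\mathbf S^{-1}\|_2\le p^{O(1)},$$

where $\mathbf D_1=\mathrm{diag}(\nu_1^+,\dots,\nu_K^+)\succeq(1+0.8\sqrt\gamma)\mathbf I$ and $\|\mathbf D_2\|_2\le1$.

Write $\mathbf S^{-1}\mathbf Z_\ell=[\mathbf X_\ell;\mathbf W_\ell]$ and $\theta_\ell=\|\mathbf W_\ell\mathbf X_\ell^{-1}\|_2$. This quantity is unchanged by $\texttt{Orth}$. The first block of $\mathbf S^{-1}[\boldsymbol\Omega;\mathbf 0]$ is $\mathrm{diag}(\nu_i^+-\nu_i^-)^{-1}\mathbf U^{\star\top}\boldsymbol\Omega$, so $\bar\theta:=\max\{1,\theta_0\}\le p^{O(1)}$.

Suppose $\theta_\ell\le\bar\theta$. From $\sigma_K(\mathbf Z_\ell)\ge1/4$ we get $\|\mathbf X_\ell^{-1}\|_2\le4\|\mathbf S\|_2(1+\bar\theta)$. If $[\mathbf E_1;\mathbf E_2]$ is the product error in these coordinates, then

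$$\mathbf W_{\ell+1}\mathbf X_{\ell+1}^{-1}=(\mathbf D_2\mathbf W_\ell\mathbf X_\ell^{-1}+\mathbf E_2\mathbf X_\ell^{-1})(\mathbf D_1+\mathbf E_1\mathbf X_\ell^{-1})^{-1}.$$

Both error terms have norm at most some $\eta=p^{O(1)}\delta\le\sqrt\gamma/4$. Therefore $\theta_{\ell+1}\le(\theta_\ell+\eta)/(1+\sqrt\gamma/2)\le\bar\theta$, and

$$\theta_L\le(1+\sqrt\gamma/2)^{-L}\bar\theta+2\eta/\sqrt\gamma.$$

For large $C$ and a suitable $L=O(\log p/\sqrt\gamma)$, this gives $\|\mathbf S\|_2\theta_L\le\varepsilon/8$.

**Output.** The upper half of $\mathbf Z_L$ equals $(\mathbf U^\star+\boldsymbol\Delta)\mathbf D_1\mathbf X_L$ with $\|\boldsymbol\Delta\|_2\le\varepsilon/8$. Its singular values lie in $[p^{-O(1)},1]$. The polar factor of $\mathbf U^\star+\boldsymbol\Delta$ is an orthonormal basis of its column space within $\varepsilon/4$ of $\mathbf U^\star$. The last call to $\texttt{Orth}$ thus returns $\mathbf V$ with $\|\mathbf V-\mathbf U^\star\mathbf O\|_2\le\varepsilon$ for some orthogonal $\mathbf O$. The messages were counted in Section 3. ∎

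## B Missing Proof from Section 4

We use three standard facts.

- **Weyl.** A square matrix satisfies $|\det(\mathbf I-\mathbf X)|\le\prod_j(1+\sigma_j(\mathbf X))$.
- **Bernstein.** A trigonometric polynomial $q$ of degree at most $n$ satisfies $\|q'\|_\infty\le n\|q\|_\infty$.
- **Gaussian norms.** An $m\times m'$ standard Gaussian matrix has norm above $\sqrt m+\sqrt{m'}+t$ with probability at most $e^{-t^2/2}$.

### B.1 Proof of Theorem 2

The assumptions give $n^{1/3}\ge4K\ge32$. The right side of (3) is at most $n^{2/3}\log^2n/192\le n$, so we may assume $N,B\le n$. Put $r=K/4$ and $\tau=\delta/(2\sqrt d)$. Then $\beta=\log(1+\lambda_1/\tau)\ge6$.

**Step 1: reduction to linear plans.** Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_N$ be independent $\mathcal N(0,\mathbf I_d)$ vectors. Number the draws and products in order. If operation $t$ is a draw, it returns $\boldsymbol\xi_t$. If it is a product, its error is $\tau\boldsymbol\xi_t$, replaced by zero if its norm exceeds $\delta$. Some replacement occurs with probability at most $Ne^{-d/2}$.

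Up to scaling by $\tau$, a draw is a product applied to the zero vector. Pad each run to $N$ operations with such products. A run without replacements then has the form

$$\mathbf x_t=\sum_{t'<t}F_{tt'}\mathbf y_{t'},\qquad\mathbf y_t=\boldsymbol\Sigma\mathbf x_t+\tau\boldsymbol\xi_t,\qquad\mathbf v_j=\sum_tC_{jt}\mathbf y_t.\tag{4}$$

Here $\mathbf F\in\mathbb R^{N\times N}$ is strictly lower triangular and $\mathbf C\in\mathbb R^{K\times N}$. Call $(\mathbf F,\mathbf C)$ a *plan*. Given the coin flips, the measured bits determine the plan, so at most $2^B$ plans can occur. For each plan, define

$$\mathbf P(z)=\tau\mathbf C(\mathbf I-z\mathbf F)^{-1},\qquad h(z)=\log\det(\mathbf I+\mathbf P(z)^*\mathbf P(z))\ge0.$$

The vectors $\boldsymbol\xi^{(i)}=(\mathbf u_i^{\star\top}\boldsymbol\xi_t)_{t\le N}$ are independent standard Gaussians. Projecting (4) onto $\mathbf u_i^\star$ gives

$$\mathbf V^\top\mathbf u_i^\star=\mathbf P(\lambda_i)\boldsymbol\xi^{(i)}.\tag{5}$$

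The next lemma is proved in Appendix B.2.

**Lemma 1.** *Fix at most $2^B$ plans. With probability at least $7/8$, each of them, with its vectors defined by (4), satisfies*

$$\sum_{i=1}^d\ \max_{\zeta\in\mathbb C,\,|\zeta|\le\tau}h(\lambda_i+\zeta)\le3B+9+2\sum_t\|\mathbf x_t\|_2^2+2\|\mathbf V\|_F^2.$$

Also, $\|[\boldsymbol\xi^{(k+1)},\dots,\boldsymbol\xi^{(K)}]\|_2\le3\sqrt n$ except with probability $e^{-n/2}$. Since $1/8+e^{-n/2}+Ne^{-d/2}<1/2$, some successful run has no replacements and satisfies both this bound and Lemma 1. Fix that run and its plan. Success gives $\|\mathbf x_t\|_2\le1$ and $\|\mathbf V\|_F^2\le2K$, so

$$\sum_{i=1}^d\max_{|\zeta|\le\tau}h(\lambda_i+\zeta)\le3B+2N+6K\le11n.\tag{6}$$

**Step 2: a scalar polynomial.** Let $\mathbf V_0=\mathbf V^\top[\mathbf u_{k+1}^\star,\dots,\mathbf u_K^\star]$. Since $\mathcal E(\mathbf V)\le1/4$, this matrix is within squared Frobenius distance $k/8$ of a matrix with orthonormal columns. Hence $\sum_{j\le k}(\sigma_j(\mathbf V_0)-1)^2\le k/8$, which forces $\sigma_r(\mathbf V_0)\ge1/2$.

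Let $\mathbf W$ contain the top $r$ left singular vectors of $\mathbf V_0$, and put $\mathbf Q=\mathbf W^\top\mathbf V_0$. Choose a set $\mathcal I$ of $r$ cluster indices whose column submatrix $\mathbf Q_{\mathcal I}$ has maximal absolute determinant. By Cramer's rule, the entries of $\mathbf Q_{\mathcal I}^{-1}\mathbf Q$ have modulus at most $1$. Thus $\|\mathbf Q_{\mathcal I}^{-1}\|_2\le2\sqrt{rk}\le K$.

Set $\mathbf J=\mathbf Q_{\mathcal I}^{-1}\mathbf W^\top$ and $\mathbf G=[\boldsymbol\xi^{(i)}]_{i\in\mathcal I}$. By (5),

$$\text{for each }i\in\mathcal I,\text{ column }i\text{ of }\mathbf I_r-\mathbf J\mathbf P(\lambda_i)\mathbf G\text{ is zero.}\tag{7}$$

Take $w=1$ for the first claim of the theorem and $w=n^{1/3}$ for the second. Define

$$f(z)=\det(\mathbf I_r-w\mathbf J\mathbf P(z)\mathbf G)=\det(\mathbf I_N-z\mathbf F-w\tau\mathbf G\mathbf J\mathbf C).$$

The equality uses Sylvester's identity and $\det(\mathbf I-z\mathbf F)=1$. So $f$ is a real polynomial of degree at most $N$. We also record that

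$$a:=w\|\mathbf J\|_2\|\mathbf G\|_2\le n^{1/3}\cdot K\cdot3\sqrt n\le n^{7/6}.$$

**Step 3: the bulk.** Each $\mu_j$ appears at least $n^4$ times in (6), so $h(\mu_j)\le11n^{-3}$. Hence $\|\mathbf P(\mu_j)\|_2^2\le e^{h(\mu_j)}-1\le22n^{-3}$, and

$$\|w\mathbf J\mathbf P(\mu_j)\mathbf G\|_2\le5n^{-1/3}\le\frac1{2r}.$$

It follows that $1/2\le|f(\mu_j)|\le2$. Apply Bernstein's inequality to $q(\theta)=f(\cos^2(\theta/2))$. Every $\theta\in[0,\pi]$ is within $\pi/(8n)$ of a node $\pi j/(4n)$, so $\|q\|_\infty\le2+\frac\pi8\|q\|_\infty$. Since $\mu_0=1$, we obtain

$$|f(1)|\ge1/2,\qquad|f|\le4\ \text{ on }[0,1].\tag{8}$$

**Step 4: the cluster.** We claim that

$$\max_{|z-1|\le16\gamma}\log|f(z)|\ge\log4+r\chi.\tag{9}$$

If $w=1$, then by (7) column $i$ of $\mathbf I_r-\mathbf J\mathbf P(z)\mathbf G$ is divisible by $z-\lambda_i$. So $f$ has at least $r$ zeros within $2\gamma$ of $1$, counted with multiplicity. By Jensen's formula and (8), the maximum in (9) is at least $r\log8-\log2$. This is at least $\log4+r$ because $r\ge2$.

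If the cluster eigenvalues coincide and $w=n^{1/3}\ge32$, then (7) gives $\mathbf J\mathbf P(\lambda_K)\mathbf G=\mathbf I_r$. Hence

$$|f(\lambda_K)|=(w-1)^r\ge(2w^{3/4})^r\ge4n^{r/4}.$$

**Step 5: the head.** By Weyl's inequality and Cauchy–Schwarz,

$$|f(z)|^2\le\prod_{j\le r}\big(1+a\sigma_j(\mathbf P(z))\big)^2\le(1+a^2)^re^{h(z)}.$$

Therefore $\log(1+|f(z)|^2)\le3r\log n+h(z)$. Using (6) and $rk=K^2/8$, we get

$$H:=\sum_{j=1}^k\max_{|\zeta|=\tau}\log\big(1+|f(\lambda_j+\zeta)|^2\big)\le3B+2N+K^2\log n.\tag{10}$$

The next lemma, proved in Appendix B.3, connects the three parts of the spectrum.

**Lemma 2.** *Let $f$ be a real polynomial of degree at most $N$ with $|f|\le4$ on $[0,1]$, and define $H$ as in (10). For $|z-1|\le16\gamma$,*

$$\log|f(z)|\le\log4+\frac{24\sqrt\gamma}{k\log\Lambda}\big(H+4N(\beta+1)\big).$$

Together with (8) and (9), it gives

$$H+4N(\beta+1)\ge\frac{rk\,\chi\log\Lambda}{24\sqrt\gamma}=\chi\,\frac{K^2\log\Lambda}{192\sqrt\gamma}.$$

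Substituting (10) and using $4\beta+6\le5\beta$ proves (3). ∎

### B.2 Proof of Lemma 1

Fix a plan, and define the positive definite matrix

$$\mathbf M(z)=(\mathbf I-z\mathbf F)^*(\mathbf I-z\mathbf F)+\tau^2\mathbf C^\top\mathbf C.$$

Since $\det(\mathbf I-z\mathbf F)=1$, we have $\log\det\mathbf M(z)=h(z)$.

The coordinates of all $\mathbf x_t$ and $\mathbf v_j$ along $\mathbf u_i^\star$ form the vector $\mathbf R_i\boldsymbol\xi^{(i)}$, where $\mathbf R_i=\tau[\mathbf F;\mathbf C](\mathbf I-\lambda_i\mathbf F)^{-1}$. A Gaussian integral gives $\mathbb E\exp(-\frac12\|\mathbf R_i\boldsymbol\xi^{(i)}\|_2^2)=D_i^{-1/2}$, where

$$D_i=\det(\mathbf I+\mathbf R_i^\top\mathbf R_i)=\det\big(\mathbf M(\lambda_i)+\tau^2\mathbf F^\top\mathbf F\big).$$

By independence, the random variable

$$\exp\Big(-\tfrac12\sum_t\|\mathbf x_t\|_2^2-\tfrac12\|\mathbf V\|_F^2\Big)\prod_iD_i^{1/2}$$

has mean $1$. By Markov's inequality and a union bound, with probability at least $7/8$ it is at most $8\cdot2^B$ for every plan. On this event,

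$$\sum_i\log D_i\le2\log(8\cdot2^B)+\sum_t\|\mathbf x_t\|_2^2+\|\mathbf V\|_F^2.\tag{11}$$

For complex $\zeta$ with $|\zeta|\le\tau$, the parallelogram identity gives

$$\frac{\mathbf M(\lambda_i+\zeta)+\mathbf M(\lambda_i-\zeta)}2=\mathbf M(\lambda_i)+|\zeta|^2\mathbf F^\top\mathbf F\preceq\mathbf M(\lambda_i)+\tau^2\mathbf F^\top\mathbf F.$$

Since $\log\det$ is monotone and concave, and $h\ge0$,

$$2\log D_i\ge h(\lambda_i+\zeta)+h(\lambda_i-\zeta)\ge h(\lambda_i+\zeta).$$

Maximize over $\zeta$, sum over $i$, and apply (11) with $4\log2<3$ and $4\log8<9$. ∎

### B.3 Proof of Lemma 2

Define

$$\Phi=\int_0^1\log\big(1+f(\Lambda/\theta^2)^2\big)\,d\theta.$$

We bound $\Phi$ in terms of $H$, and then bound $f$ in terms of $\Phi$.

**From the head to a half-line.** Factor $1+f(z)^2=c\prod_m(z-z_m)$, with at most $2N$ roots. For real $\lambda$, set

$$\psi_m(\lambda)=\log\max\{\tau,|\lambda-z_m|\},\qquad\Psi=\log|c|+\sum_m\psi_m.$$

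Then $\Psi\ge\log(1+f^2)$ on the real line. By Jensen's formula, $\Psi(\lambda)$ is the mean of $\log|1+f^2|$ over the circle of radius $\tau$ about $\lambda$. Hence $\sum_{j\le k}\Psi(\lambda_j)\le H$.

Fix $\psi=\psi_m$. It is first nonincreasing and then nondecreasing, and it satisfies $\psi(\lambda)-\psi(\lambda')\le\log(1+|\lambda-\lambda'|/\tau)$. For $j\ge2$ and $\theta\in[\frac{j-1}k,\frac jk]$, the point $\Lambda/\theta^2$ lies in $[\lambda_j,\lambda_{j-1}]$. Thus

$$\psi(\Lambda/\theta^2)\le\psi(\lambda_j)+\big(\psi(\lambda_{j-1})-\psi(\lambda_j)\big)_+.$$

These positive parts sum to $\psi(\lambda_1)-\min_{j\le k}\psi(\lambda_j)\le\beta$. On the first interval, write $\theta=u/k$ with $u\in(0,1]$. Then

$$\psi(\Lambda/\theta^2)=\psi(\lambda_1/u^2)\le\psi(\lambda_1)+\beta+2\log(1/u).$$

Integrating over all $k$ intervals gives

$$\int_0^1\psi(\Lambda/\theta^2)\,d\theta\le\frac1k\Big(\sum_{j\le k}\psi(\lambda_j)+2\beta+2\Big).$$

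Summing over the roots, we obtain

$$\Phi\le\frac{H+4N(\beta+1)}k.\tag{12}$$

**From the half-line to a disc.** Let $\tilde f(z)=f(\Lambda z)$, and fix $|z|\le1/2$ and $\alpha\in[1,2]$. The point $\omega=\mathrm i\sqrt{\alpha-z}$ lies in the upper half-plane and satisfies $\alpha+\omega^2=z$. The log-modulus of a polynomial is at most its Poisson integral over the real line. Applying this to the even polynomial $x\mapsto\tilde f(\alpha+x^2)$ gives

$$\log|\tilde f(z)|\le\frac2\pi\int_0^\infty\mathrm{Im}\Big(\frac{\omega}{x^2-\omega^2}\Big)\log^+|\tilde f(\alpha+x^2)|\,dx.$$

Substitute $\lambda=\alpha+x^2$. Since $|\omega|\le\sqrt{5/2}$ and $|x^2-\omega^2|=|\lambda-z|\ge\lambda/2$,

$$\log|\tilde f(z)|\le\frac{\sqrt{10}}\pi\int_\alpha^\infty\frac{\log^+|\tilde f(\lambda)|}{\lambda\sqrt{\lambda-\alpha}}\,d\lambda.$$

Average over $\alpha\in[1,2]$. Using $\int_1^{\min\{2,\lambda\}}(\lambda-\alpha)^{-1/2}d\alpha\le\sqrt{8/\lambda}$ and $\sqrt{80}/\pi<3$, we get

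$$\log|\tilde f(z)|\le3\int_1^\infty\frac{\log^+|\tilde f(\lambda)|}{\lambda^{3/2}}\,d\lambda=6\int_0^1\log^+|\tilde f(\theta^{-2})|\,d\theta\le3\Phi.$$

Thus $\log|f|\le3\Phi$ on the disc $|z|\le\Lambda/2$.

**From the disc to the cluster.** The map $z=\frac12+\frac14(y+y^{-1})$ sends the circle $|y|=1$ onto $[0,1]$. Since $\Lambda\ge3$, it sends the circle $|y|=\Lambda$ into $|z|\le\Lambda/2$.

Given $|z-1|\le16\gamma$, choose a preimage with $|y|=e^\rho\ge1$. Then

$$16\gamma\ge|z-1|=\frac{|y-1|^2}{4|y|}\ge\sinh^2(\rho/2)\ge\frac{\rho^2}4,$$

so $\rho\le8\sqrt\gamma\le1<\log\Lambda$. Hadamard's three-circles theorem now gives

$$\log|f(z)|\le\log4+\frac{8\sqrt\gamma}{\log\Lambda}\cdot3\Phi.$$

Substituting (12) completes the proof. ∎
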